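\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ML}{\mathcal{ML}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dia}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\op}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\nm}{\overline{m}}

\title{The Decision Problem for Relation-Changing Logics:\\
A Classification by Alternation Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sabotage, bridge and swap modalities delete, add and reverse an edge of a
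relational model. Each has a local and a global version, and each of the six
makes the basic modal logic undecidable. For all six logics, over the class of
all models, we classify the fragments obtained by forbidding alternation
patterns. These are nestings of the box, the dynamic diamond and the dynamic
box in which no operator is immediately repeated. Either such a fragment has
the finite model property and is decidable, or both its satisfiability and its
finite satisfiability problem are undecidable. There are exactly ten maximal
decidable fragments of this kind, and we list them. In particular,
satisfiability is decidable for global sabotage formulas in which all deletions
are universal, however they are nested with the basic modalities. The
corresponding problem is undecidable for the other five operators.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Modal formulas describe a graph from the point of view of someone who walks
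along its edges~\cite{BRV}. In many applications the graph changes during the
walk. In van Benthem's sabotage game~\cite{vB}, for instance, one player tries
to reach a goal while the other removes edges. The associated logic has a
modality that deletes an edge, and it has become a standard example of a logic
of graph change~\cite{ABG}. Areces, Fervari and Hoffmann~\cite{AFH} placed it
in a family of six \emph{relation-changing} logics. Their operators delete an
edge (sabotage), add one (bridge) or reverse one (swap), either at the
evaluation point (local) or anywhere in the model (global).

These small additions to the language are costly. L\"oding and Rohde~\cite{LR}
proved that global sabotage logic with several relations is undecidable, and
Areces, Fervari, Hoffmann and Martel~\cite{AFHM18} established undecidability
for all six logics with a single relation. It is then natural to ask how much
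of each language can be kept without losing decidability. For first-order
logic, this question was answered by the classification of the quantifier
prefix classes~\cite{BGG}.

A first answer for relation-changing logics was given in~\cite{AFHM16} by
translating them into hybrid logic. Ten Cate and Franceschet~\cite{tCF} had
shown that hybrid logic with the binder $\downarrow$ becomes decidable when the
nesting $\bx{\downarrow}\bx$ is forbidden. Pulling this result back along the
translations gives one decidable fragment for local sabotage and one for local
swap, both defined by forbidden nestings. The method is limited, because the
translations introduce binders and boxes even where an update does no harm. We
are not aware of comparable fragments for the other four operators, or of
results that locate the boundary.

In this article we locate the boundary for all six logics, at the level of
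\emph{alternation patterns}. Write $\bd$ for one of the operators and $\bb$ for
its dual, and put formulas in negation normal form. A fragment is specified by
forbidding nestings of $\bx$, $\bd$ and $\bb$, such as $\bb\bx$ or $\bx\bd\bx$.
As in~\cite{AFHM16}, the use of $\dia$ is not restricted. We require that
adjacent letters of a forbidden pattern be different. Thus we restrict how the
operators alternate, but not the length of a block of equal operators, as one
does in a prefix class like $\exists^*\forall^*$.

Our main result, Theorem~\ref{th:main}, determines for each of the six
operators which of these fragments are decidable over the class of all models.
They are exactly the ones with the finite model property, and ten of them are
maximal. The answer depends strongly on the operator. For local sabotage, $\bb$
and $\dia$ alone already give undecidability. For global sabotage, $\bb$, $\bx$
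and $\dia$ can be nested freely, and $\bd$ can be added as long as no $\bx$
occurs in its scope. The hybrid translations of such formulas contain
$\bx{\downarrow}\bx$ in general, so their decidability needs a different
argument.

We build on several known techniques. The reduction to the guarded fragment in
Lemma~\ref{lem:guard} follows the idea of~\cite{tCF}, and
Theorem~\ref{th:fill} adapts filtration~\cite{BRV}. The lower bounds use domino
problems and spy points~\cite{BS,Marx}, together with the idea that an edited
edge can serve as a mark on a state, which also underlies~\cite{AFHM18}.

Section~\ref{sec:basic} recalls the six logics. Section~\ref{sec:patterns}
defines the fragments and states the classification. We prove the decidable
cases in Section~\ref{sec:dec} and the undecidable ones in
Section~\ref{sec:undec}. Section~\ref{sec:compare} completes the proof and
compares the operators, and Section~\ref{sec:final} lists some open questions.

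\section{Relation-Changing Modal Logics}
\label{sec:basic}

We use the semantics of~\cite{AFH,AFHM16}. Since polarity matters throughout,
we present formulas directly in negation normal form.

\begin{definition}[Syntax]
Let $\bd\in\{\op{sb},\op{br},\op{sw},\op{gsb},\op{gbr},\op{gsw}\}$. The
formulas of $\ML(\bd)$ are given by
\[
\varphi ::= \top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid\dia\varphi\mid\bx\varphi\mid\bd\varphi\mid\bb\varphi,
\]
where $p$ ranges over a countably infinite set of propositional symbols.
Formulas without $\bd$ and $\bb$ are \emph{basic}. We write $\dep(\varphi)$ for
the largest number of nested modalities in $\varphi$.
\end{definition}

We use $\neg\theta$ and $\theta\to\varphi$ only for propositional $\theta$, as
abbreviations of their negation normal forms.

\begin{definition}[Models and steps]
A model is a triple $\M=\langle W,R,V\rangle$, where $W$ is a non-empty set of
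points, $R\subseteq W\times W$, and $V$ is a valuation. Pairs in $R$ are
\emph{edges}, and the other pairs are \emph{non-edges}. If $(u,v)\in R$, we say
that $u$ \emph{sees} $v$. A \emph{step} from $\M,w$ chooses a pair $(u,v)$ and
changes the relation as follows:
\begin{center}
\begin{tabular}{lll}
\textbf{(sabotage)} & $(u,v)\in R$, & new relation $R\setminus\{(u,v)\}$;\\
\textbf{(bridge)} & $(u,v)\notin R$, & new relation $R\cup\{(u,v)\}$;\\
\textbf{(swap)} & $(u,v)\in R$, & new relation
$(R\setminus\{(u,v)\})\cup\{(v,u)\}$.
\end{tabular}
\end{center}
For the local operators $\op{sb},\op{br},\op{sw}$ we require $u=w$, and the new
evaluation point is $v$. For the global operators $\op{gsb},\op{gbr},\op{gsw}$
there is no further requirement, and the evaluation point remains $w$.
\end{definition}

\begin{definition}[Semantics]
The Boolean connectives, $\dia$ and $\bx$ have their usual meaning. We have
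$\M,w\models\bd\varphi$ if $\varphi$ holds after some step from $\M,w$, and
$\M,w\models\bb\varphi$ if $\varphi$ holds after every step from $\M,w$.
\end{definition}

We write $\M-e$ and $\M+e$ for the result of deleting and adding a pair $e$,
and similarly for sets of pairs. All the constructors are monotone: replacing a
subformula by one of its consequences produces a consequence of the whole
formula.

Every formula translates effectively into an equivalent first-order formula
with one free variable~\cite{AFH}. One quantifies over the pair chosen at each
step, and describes the current relation by a quantifier-free formula in $R$,
equality and the chosen pairs. Here $\dia,\bd$ become existential quantifiers
and $\bx,\bb$ become universal ones. In particular, the unsatisfiable formulas
are recursively enumerable. Hence satisfiability is decidable for any fragment
with the \emph{finite model property}, that is, any fragment whose satisfiable
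formulas all have finite models.

\section{Fragments Defined by Patterns}
\label{sec:patterns}

\begin{definition}[Alternation fragments]
A \emph{pattern} is a non-empty word over $\{\bx,\bd,\bb\}$. It is an
\emph{alternation pattern} if adjacent letters are different. A formula
\emph{contains} a pattern if the pattern is a subsequence, not necessarily
contiguous, of the modalities along some branch of its syntax tree, read from
the root.

For a finite set $P$ of patterns, $\ML(\bd)\setminus P$ is the set of formulas
that contain no member of $P$. This fragment \emph{allows} a pattern $\pi$ if
no member of $P$ is a subsequence of $\pi$. It is an \emph{alternation
fragment} if all members of $P$ are alternation patterns.
\end{definition}

For example, $\bx(p\vee\dia\bb\bb\bx q)$ contains $\bx\bb\bx$ and belongs to
$\ML(\bd)\setminus\{\bd\bx\}$. If a fragment does not allow $\pi$, then none of
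its formulas contains $\pi$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
$\bd$ & Decidable when forbidden & Undecidable when allowed\\
\hline\hline
$\op{sb}$ & $\{\bx\bd\bx,\ \bb\}$ & $\{\bx\bd\bx\}$;\quad $\{\bb\}$\\
\hline
$\op{sw}$ & $\{\bx\bd\bx,\ \bb\}$ & $\{\bx\bd\bx\}$;\quad $\{\bb\}$\\
\hline
$\op{br}$ & $\{\bb\}$;\quad $\{\bx\}$;\quad $\{\bb\bx,\ \bb\bd,\ \bx\bd\}$
 & $\{\bb\bx\}$;\quad $\{\bb\bd,\ \bx\}$;\quad $\{\bx\bd,\ \bb\}$\\
\hline
$\op{gsb}$ & $\{\bd\bx\}$;\quad $\{\bx\bd\bx,\ \bb\bx\}$
 & $\{\bx\bd\bx\}$;\quad $\{\bd\bx,\ \bb\bx\}$\\
\hline
$\op{gsw}$ & $\{\bx\}$;\quad $\{\bx\bd\bx,\ \bb\}$
 & $\{\bx\bd\bx\}$;\quad $\{\bx,\ \bb\}$\\
\hline
$\op{gbr}$ & $\{\bx\bd\bx,\ \bb\bx\}$ & $\{\bx\bd\bx\}$;\quad $\{\bb\bx\}$\\
\hline
\end{tabular}
\caption{The classification of alternation fragments}
\label{tab:main}
\end{table}

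\begin{theorem}\label{th:main}
Let $\bd$ be any of the six operators, and let $F$ be an alternation fragment
of $\ML(\bd)$. Over the class of all models, the following are equivalent.
\begin{enumerate}
\item[(i)] Satisfiability for $F$ is decidable.
\item[(ii)] Finite satisfiability for $F$ is decidable.
\item[(iii)] $F$ has the finite model property.
\item[(iv)] $F\subseteq\ML(\bd)\setminus P$ for one of the sets $P$ listed for
$\bd$ in the middle column of Table~\ref{tab:main}.
\item[(v)] Each set listed for $\bd$ in the right column has a member that $F$
does not allow.
\end{enumerate}
\end{theorem}

The next two sections treat the two columns in turn.

\section{Decidable Fragments}
\label{sec:dec}

We prove the finite model property for the ten fragments in the middle column,
using four constructions.

Suppose first that $\varphi$ contains neither $\bx\bd\bx$ nor $\bb\bx$. Call
the maximal $\bx$-free subformula occurrences of $\varphi$ its \emph{leaves}.
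Every $\bb$ lies inside a leaf, and so does every $\bd$ that is in the scope of
a $\bx$. We use Gr\"adel's theorem that the guarded fragment of first-order
logic, with equality and constants, has the finite model property~\cite{Gr}.

\begin{lemma}\label{lem:guard}
Let $\varphi\in\ML(\bd)\setminus\{\bx\bd\bx,\bb\bx\}$ be satisfiable. If every
leaf of $\varphi$ is equivalent to an existential first-order formula, then
$\varphi$ has a finite model.
\end{lemma}

\begin{proof}
Translate $\varphi$ into first-order logic. Use a constant for the initial
point, and fresh Skolem constants for the witnesses of those $\dia$ and $\bd$
that are neither inside a leaf nor in the scope of a $\bx$. At every position
outside the leaves, and at the root of every leaf, the current relation is then
defined by a quantifier-free formula $\rho(x,y)$ with constants. It agrees with
$R$ except on pairs of constants.

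Write $\chi'(\tau)$ for the translation of $\chi$ at a term $\tau$. We
translate $\bx\chi$ at $\tau$ by
\[
\forall y\,\bigl(R(\tau,y)\to(\rho(\tau,y)\to\chi'(y))\bigr)\ \wedge\
\bigwedge_c\bigl(\rho(\tau,c)\to\chi'(c)\bigr),
\]
where $c$ ranges over the constants. A remaining $\dia\chi$ outside the leaves
becomes $\exists y\,(\rho(\tau,y)\wedge\chi'(y))$. A leaf becomes its
existential equivalent, with $\rho$ substituted for $R$.

All universal quantifiers are now guarded, and all existential quantifiers
occur positively. Replace each block $\exists\bar z\,\theta(\tau,\bar z)$ by
$\exists\bar z\,(G(\tau,\bar z)\wedge\theta(\tau,\bar z))$, with $G$ a fresh
relation symbol. The resulting guarded sentence implies the previous one, and
is satisfiable because each $G$ can be interpreted as the total relation. So it
has a finite model, which gives a finite model of $\varphi$.
\end{proof}

\begin{theorem}\label{th:guard}
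The fragment $\ML(\bd)\setminus\{\bx\bd\bx,\bb\}$ has the finite model property
for each of the six operators. So does
$\ML(\op{gsb})\setminus\{\bx\bd\bx,\bb\bx\}$.
\end{theorem}

\begin{proof}
In the first case the only modalities in the leaves are $\dia$ and $\bd$, so
Lemma~\ref{lem:guard} applies.

Let $\bd=\op{gsb}$. Write $\M\leq\N$ if $\N$ results from $\M$ by adding points
and edges. We claim that if $\chi$ is $\bx$-free, $\M\leq\N$, and $\M$ has at
least $\dep(\chi)$ edges, then $\M,u\models\chi$ implies $\N,u\models\chi$. We
use induction on $\chi$. For $\dia$ and $\bd$, the witness in $\M$ also works
in $\N$. For $\chi=\bb\psi$, let $e$ be an edge of $\N$. Put $e'=e$ if $e$ is
an edge of $\M$, and otherwise let $e'$ be any edge of $\M$. Then
$\M-e',u\models\psi$ and $\M-e'\leq\N-e$, so $\N-e,u\models\psi$. This proves
the claim.

Let $\chi^+=\chi\wedge\bd^{\dep(\chi)}\top$. The second conjunct says that
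there are at least $\dep(\chi)$ edges, so $\chi^+$ is preserved under
extensions. By the {\L}o\'s--Tarski theorem~\cite{Hodges}, it is equivalent to
an existential formula.

Now let $\M,w\models\varphi$, with $\varphi$ in the fragment. If $\M$ has
finitely many edges, restrict it to $w$ and their endpoints. Otherwise, replace
each leaf $\chi$ by $\chi^+$. The new formula is still true at $\M,w$, it
implies $\varphi$, and Lemma~\ref{lem:guard} applies to it.
\end{proof}

The second construction makes updates irrelevant. Let $\varphi^\circ$ be the
basic formula obtained by erasing every $\bd$ and $\bb$ from $\varphi$.

\begin{lemma}\label{lem:copies}
Suppose that $\varphi^\circ$ holds at a point of a finite model $\N$. If
$\bd=\op{gsb}$, or if $\bd=\op{gsw}$ and the relation of $\N$ is total, then
$\varphi$ has a finite model.
\end{lemma}

\begin{proof}
Let $d=\dep(\varphi)$. Replace every point of $\N$ by $d+1$ copies, and let
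each copy of $u$ see all copies of the successors of $u$. For sabotage, add
also $d$ reflexive points that are not connected to anything else.

After $k\leq d$ steps, the relation is a subset of the initial one and lacks at
most $k$ pairs. For swap, this uses that the initial relation is total. Hence
each copy of $u$ still sees some copy of each successor of $u$, and a further
step is available if $k<d$. By induction on $\psi$, after any $k$ steps with
$k+\dep(\psi)\leq d$, the formula $\psi$ holds at a copy of $u$ iff
$\N,u\models\psi^\circ$.
\end{proof}

\begin{theorem}\label{th:erase}
The fragments $\ML(\op{gsb})\setminus\{\bd\bx\}$ and
$\ML(\op{gsw})\setminus\{\bx\}$ have the finite model property.
\end{theorem}

\begin{proof}
Let $\M,w\models\varphi$. As before, we may assume that $\M$ has infinitely
many edges.

For sabotage, we show by induction that every $\psi$ in the fragment implies
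$\psi^\circ$ on models with infinitely many edges. Only the dynamic cases need
an argument.

\smallskip\noindent
$\psi=\bd\chi$: if $\M,u\models\psi$, then $\M-e,u\models\chi^\circ$ for some
edge $e$. As $\chi^\circ$ is basic and $\bx$-free, it remains true when $e$ is
put back.

\smallskip\noindent
$\psi=\bb\chi$: if $\M,u\models\psi$, then $\M-e,u\models\chi^\circ$ for every
edge $e$. So it suffices to find an edge whose deletion does not change the
truth value of $\chi^\circ$ at $u$. Suppose some point $x$ has infinitely many
successors. Two of them, $y\neq y'$, agree on all subformulas of $\chi^\circ$.
By induction on these subformulas, deleting $(x,y)$ changes none of their truth
values anywhere. If there is no such $x$, only finitely many edges lie on walks
of length at most $\dep(\chi^\circ)$ from $u$, and we delete any other edge.

\smallskip
Thus $\varphi^\circ$ is satisfiable. Being basic, it has a finite
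model~\cite{BRV}, and Lemma~\ref{lem:copies} applies.

For swap, identify the points of $\M$ that agree on the propositional symbols
of $\varphi$. Let $\N$ be the resulting finite set of classes $[u]$, with the
induced valuation and the total relation. We claim that
$\M',u\models\psi$ implies $\N,[u]\models\psi^\circ$, for every subformula
$\psi$ of $\varphi$ and every $\M'$ obtained from $\M$ by swaps. This is an
induction on $\psi$. The case of $\dia$ holds because the relation of $\N$ is
total. The case of $\bd$ is immediate, and that of $\bb$ follows because $\M'$
has an edge to swap. Now apply Lemma~\ref{lem:copies}.
\end{proof}

For the bridge operators, we add edges until the model has only finitely many
kinds of points.

\begin{theorem}\label{th:fill}
The fragments $\ML(\op{gbr})\setminus\{\bx\bd\bx,\bb\bx\}$ and
$\ML(\op{br})\setminus\{\bb\bx,\bb\bd,\bx\bd\}$ have the finite model property.
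\end{theorem}

\begin{proof}
Call a formula \emph{simple} if it has no $\bx$ and, in the local case, also no
$\bd$. Call it \emph{inner} if it is built from simple formulas by
$\wedge,\vee,\dia,\bx$. Every formula of either fragment is built from inner
formulas by $\wedge,\vee,\dia,\bd$.

Simple formulas are monotone in the following sense. Suppose that $\N$ results
from $\M$ by adding edges, and has at least $\dep(\chi)$ non-edges. If $\chi$
is simple and $\M,u\models\chi$, then $\N,u\models\chi$. We use induction on
$\chi$. For $\bb$, every non-edge of $\N$ is a non-edge of $\M$, and we add it
on both sides. For the global $\bd$, let $e$ be the witness in $\M$. If $e$ is
a non-edge of $\N$ we add it there, and otherwise we add any non-edge. In both
cases the result contains $\M+e$.

Let $\M,w\models\varphi$ with $\M=\langle W,R,V\rangle$, and let
$d=\dep(\varphi)$. Evaluate $\varphi$ down to its inner formulas, choosing true
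disjuncts and witnesses for $\dia$ and $\bd$. Let $C$ be a finite set that
contains $w$ and all points chosen. We obtain finitely many facts
\[
\M+S,c\models\chi\qquad
(\chi\text{ inner},\ c\in C,\ S\subseteq C^2\setminus R,\
|S|+\dep(\chi)\leq d).
\]
A model that agrees with $\M$ on $C$ and satisfies the corresponding facts
satisfies $\varphi$ at $w$. Enlarge $C$, keeping it finite, so that $C^2$
contains either all non-edges of $\M$ or at least $d$ of them.

Define an equivalence relation $\approx$ on $W$. Each point of $C$ forms a
class of its own. Two points outside $C$ are equivalent if they agree on all
subformulas and propositional symbols of $\varphi$ in every model $\M+S$ with
$S\subseteq C^2\setminus R$. There are finitely many classes. Let $\N$ have the
points and valuation of $\M$, and let $u$ see $v$ in $\N$ iff
$u\approx u'\mathrel{R}v'\approx v$ for some $u',v'$. Then $\N$ contains all
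edges of $\M$ and agrees with $\M$ on $C$.

We show that $\N,w\models\varphi$. If $C^2$ contains all non-edges, then
$\N=\M$. Otherwise $\N$ has at least $d$ non-edges. We prove by induction on
the inner subformulas $\chi$ that
\[
\M+S,u\models\chi\quad\text{implies}\quad\N+S,u\models\chi
\]
for all $u$ and all $S\subseteq C^2\setminus R$ with $|S|+\dep(\chi)\leq d$.
Simple formulas are covered by monotonicity, and $\wedge,\vee,\dia$ are
immediate. Suppose $\M+S,u\models\bx\psi$, and let $(u,v)$ be an edge of
$\N+S$. If $(u,v)\in S$, then $\M+S,v\models\psi$. Otherwise
$u\approx u'\mathrel{R}v'\approx v$. Then in $\M+S$ the formula $\bx\psi$ holds
at $u'$, so $\psi$ holds at $v'$ and hence at $v$. In both cases the inductive
hypothesis gives $\N+S,v\models\psi$.

In $\N$, the relation and the symbols of $\varphi$ depend only on
$\approx$-classes. Let $q\geq1$ bound the quantifier rank of the first-order
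translation of $\varphi$. Shrink each class with more than $q$ points to $q$
points. Duplicator wins the $q$-round Ehrenfeucht--Fra\"\i ss\'e game between
$\N,w$ and this finite submodel by respecting classes and equalities. So the
submodel satisfies $\varphi$ at $w$.
\end{proof}

The last construction uses that a local bridge can lead to an unrelated part of
the model.

\begin{theorem}\label{th:escape}
The fragments $\ML(\op{br})\setminus\{\bb\}$ and $\ML(\op{br})\setminus\{\bx\}$
have the finite model property.
\end{theorem}

\begin{proof}
In both cases we use induction on the length of a satisfiable formula
$\varphi$.

Suppose $\varphi$ is $\bb$-free. Truth of $\bb$-free formulas passes from a
generated submodel to the whole model. This is an induction on formulas, using
that a generated submodel remains generated when an edge is added inside it.
Replace each outermost subformula $\bd\psi$ of $\varphi$ by $\top$ if $\psi$ is
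satisfiable, and by $\bot$ otherwise. The result is a basic consequence of
$\varphi$, so it has a finite model $\M_0,w$. By induction, each of the
satisfiable $\psi$ has a finite model $\M_\psi,v_\psi$. Take the disjoint union
of $\M_0$ and these models. From any point of $\M_0$ there is a bridge step to
$v_\psi$, after which $\M_\psi$ is still a generated submodel. Hence every
formula that we replaced by $\top$ holds at all points of $\M_0$, and $\varphi$
holds at $w$.

Suppose $\varphi$ is $\bx$-free. Call an induced submodel a \emph{summand} if
each of its points sees all points outside it. Bridge steps that start in a
summand stay in it, and it remains a summand. So truth of $\bx$-free formulas
passes from a summand to the whole model. Replace each outermost subformula
$\dia\psi$ of $\varphi$ by $\top$ if $\psi$ is satisfiable, and by $\bot$
otherwise, and choose finite models $\M_\psi,v_\psi$ as before. The resulting
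consequence $\varphi^*$ of $\varphi$ has only the modalities $\bd$ and $\bb$.

Read $\varphi^*$ as a basic formula, with $\bd$ as its diamond. It is
satisfiable, since we can take the pointed models reachable from a model of
$\varphi$ as points, and the steps as edges. So it holds at the root of a
finite directed tree~\cite{BRV}. Let $\M_0$ be this tree with its relation
complemented. Take the disjoint union of $\M_0$ and the $\M_\psi$, and add all
edges between different parts. Bridge steps from the root now go down the tree
and never revisit a point, so earlier steps do not affect later ones. Hence
$\varphi^*$ holds at the root. After any such steps, each $\M_\psi$ is a
summand and the current point sees $v_\psi$. So $\varphi$ holds at the root.
\end{proof}

\section{Undecidable Fragments}
\label{sec:undec}

A \emph{domino system} $\D$ consists of a finite set of tiles with a horizontal
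and a vertical compatibility relation. A \emph{tiling} assigns tiles to
$\mathbb N^2$ so that both relations are respected. A \emph{periodic tiling}
does the same for some torus $\mathbb Z_n^2$. We use the theorem of
Berger~\cite{Berger}, as strengthened by Gurevich and Koryakov~\cite{GK} (see
also~\cite{BGG}): no decidable set contains all systems that have a periodic
tiling and no system that lacks a tiling.

\begin{definition}[Hard sets]
Let $\Pi$ be a set of alternation patterns. A formula has \emph{shape} $\Pi$
if, on each branch, deleting the $\dia$'s and then merging runs of equal
modalities leaves a subsequence of a member of $\Pi$. The set $\Pi$ is
\emph{hard} for $\bd$ if from each $\D$ we can compute a formula of $\ML(\bd)$
of shape $\Pi$ such that:
\begin{itemize}
\item[-] \textbf{(soundness)} if the formula is satisfiable, then $\D$ has a
tiling;
\item[-] \textbf{(completeness)} if $\D$ has a periodic tiling, then the
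formula has a finite model.
\end{itemize}
\end{definition}

Consecutive letters of an alternation pattern cannot come from the same run.
So an alternation fragment that allows all members of $\Pi$ contains all
formulas of shape $\Pi$. If $\Pi$ is hard, then satisfiability and finite
satisfiability are both undecidable for that fragment.

All our reductions enforce the same structure. Fix $\D$ and a family of
pairwise inconsistent conjunctions of literals, called \emph{kinds}. There is
one kind for each $s\in\mathbb Z_4^2$, called a \emph{sort}, and there are four
more kinds: $h$ (\emph{hubs}), $t$ (\emph{tags}), $a$ and $b$. Let $g$ be the
disjunction of the sorts, and call its points \emph{sorted}. We represent the
tiles in the same way, using other propositional symbols.

Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(-1,-1)$. An \emph{$i$-edge} is an edge
from a point of some sort $s$ to a point of sort $s+d_i$. As $d_i+d_j\neq0$ in
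$\mathbb Z_4^2$, the reverse of an $i$-edge is never a $j$-edge. A
\emph{triangle walk} consists of one $1$-edge, one $2$-edge and one $3$-edge,
in any order. Put
\[
\dia_i\chi=\bigvee_s\bigl(s\wedge\dia((s+d_i)\wedge\chi)\bigr),\qquad
\bx_i\chi=\bigwedge_s\bigl(s\to\bx((s+d_i)\to\chi)\bigr).
\]
For a local operator, define $\bd_i$ and $\bb_i$ likewise. For a tile $\tau$,
let $\f{hor}(\tau)$ and $\f{ver}(\tau)$ be the disjunctions of the tiles that
may follow $\tau$ horizontally and vertically. With $ijk$ ranging over the six
permutations of $123$, put
\begin{align*}
\f{succ}&=\dia_1\top\wedge\dia_2\top\wedge\dia_3\top, &
\f{tile}&=\bigvee_\tau\bigl(\tau\wedge\bx_1\f{hor}(\tau)\wedge
\bx_2\f{ver}(\tau)\bigr),\\
\f{tri}(\chi)&=\bigwedge_{ijk}\bx_i\bx_j\bx_k\chi, &
\f{two}(\chi)&=\bx\Bigl(g\to\bigwedge_i\bx_i\chi\Bigr).
\end{align*}

\begin{definition}[Mesh]
A \emph{mesh} in a model is a non-empty set $X$ of sorted points such that $X$
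is closed under $i$-edges for $i=1,2,3$, every point of $X$ satisfies
$\f{succ}\wedge\f{tile}$, and every triangle walk that starts in $X$ ends where
it started.
\end{definition}

\begin{lemma}\label{lem:mesh}
If some model has a mesh, then $\D$ has a tiling.
\end{lemma}

\begin{proof}
Choose maps $f_i:X\to X$ such that $(x,f_i(x))$ is always an $i$-edge. Each of
$f_1f_2f_3$, $f_3f_1f_2$ and $f_3f_2f_1$ is the identity. So $f_3$ is
injective, and therefore $f_1f_2=f_2f_1$. Fix $x\in X$, and assign to $(k,l)$
the tile of $f_1^kf_2^l(x)$.
\end{proof}

For soundness it therefore suffices to find a mesh. For completeness, we take a
periodic tiling of $\mathbb Z_n^2$, where we may assume that $4$ divides $n$.
The \emph{torus model} $\T$ has the points of $\mathbb Z_n^2$, with their tiles
and their sorts modulo $4$, and the edges $(u,u+d_i)$. Its domain is a mesh.

When a formula is assumed true at a point $w$, we write $X$ for the set of
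sorted successors of $w$, and $Y$ for the set of points reached from $X$ by one
$i$-edge, for any $i$.

In the first reduction, an update marks the current point. It thereby imitates
the hybrid binder with a single variable.

\begin{theorem}\label{th:bind}
The set $\{\bx\bd\bx\}$ is hard for each of the five operators other than
$\op{br}$. The set $\{\bb\}$ is hard for $\op{sb}$ and $\op{sw}$.
\end{theorem}

\begin{proof}
We begin with $\{\bx\bd\bx\}$. A point is \emph{marked} if it satisfies the
formula $m$ below, and $\nm$ expresses that it is not.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l|l}
\bd & m & \nm & \f{bind}(\chi)\\ \hline
\op{gsb},\op{gsw} & \bx\neg t & \dia t & \bd(m\wedge\chi)\\
\op{gbr} & \dia t & \bx\neg t & \bd(m\wedge\chi)\\
\op{sb} & \bx\neg t & \dia t &
 \bx(t\to\bx\dia t)\wedge\bd(t\wedge\dia(m\wedge\chi))\\
\op{sw} & \bx\neg t & \dia t & \bx(t\to\bx\bot)\wedge\bd(t\wedge\dia\chi)
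\end{array}
\]
These formulas have the following property.
\begin{quote}
$(*)$ If $\f{bind}(\chi)$ holds at an unmarked point $u$ that is not a tag,
then $\chi$ holds at $u$ after a change that affects only edges between $u$ and
one tag. In particular, no non-tag other than $u$ becomes marked.
\end{quote}
For the global operators, the step turns $u$ into a marked point, so it must
act on a pair from $u$ to a tag. For $\op{sb}$, the step deletes an edge from
$u$ to a tag whose successors were all unmarked. The marked successor found
afterwards can only be $u$. For $\op{sw}$, the tag had no successors, so after
the step its only successor is $u$.

Consider the conjunction of
\begin{align}
& h\wedge\nm\wedge\dia g, \tag{A1}\\
& \bx\bigl(g\to\f{succ}\wedge\f{tile}\wedge\nm\wedge
  \f{bind}(\f{tri}(m))\bigr), \tag{A2}\\
& \f{two}\bigl(\nm\wedge\bx(h\to\nm)\bigr), \tag{A3}\\
& \f{bind}\bigl(\f{two}(\bx(h\to m))\bigr), \tag{A4}\\
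& \f{two}\bigl(\f{bind}(\dia(h\wedge\dia(g\wedge m)))\bigr). \tag{A5}
\end{align}
It has shape $\{\bx\bd\bx\}$.

\smallskip\noindent\emph{Soundness.}
Suppose it holds at $w$, and let $Z$ be the set of hubs seen from $Y$. By
(A1)--(A3), all points of $\{w\}\cup X\cup Y\cup Z$ are unmarked. By (A4) and
$(*)$, $Z\subseteq\{w\}$. Let $v\in Y$. By (A5) and $(*)$, after a change that
can mark only $v$, the point $v$ sees a hub that sees a marked sorted point.
The hub is $w$, so the marked point lies in $X$, and hence it is $v$. Thus
$Y\subseteq X$. A triangle walk from $u\in X$ therefore ends in $X$, and by
(A2) and $(*)$ it ends in $u$. So $X$ is a mesh.

\smallskip\noindent\emph{Completeness.}
Add to $\T$ a hub $w$, with edges to and from all points of $\T$. For
$\op{gbr}$, add one isolated tag. In the other cases, give each of the points
$u$ so far a tag $t_u$ of its own and the edge $(u,t_u)$. For $\op{sb}$, add
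$(t_u,u)$ as well. All non-tags are unmarked, and $\f{bind}$ can mark any one
of them without changing the edges between non-tags. So (A1)--(A5) hold at $w$.

\medskip
For the second statement, replace every $\bx$ in (A1)--(A5) by $\bb$, including
those in $m$, $\f{tile}$, $\f{tri}$ and $\f{two}$. Redefine $\f{bind}(\chi)$ as
\[
\begin{array}{ll}
\dia(t\wedge\bb\dia t)\wedge\bb(t\to\dia(m\wedge\chi)) & \text{for }\op{sb},\\
\dia(t\wedge\bb\bot)\wedge\bb(t\to\dia\chi) & \text{for }\op{sw}.
\end{array}
\]
The formula now has shape $\{\bb\}$. For propositional $\theta$, the formulas
$\bb\theta$ and $\bx\theta$ are equivalent, so $m$ and $\f{tile}$ keep their
meaning. Property $(*)$ still holds: apply the second conjunct of $\f{bind}$ to
the tag supplied by the first.

For soundness, repeat the argument above, instantiating each $\bb$ with the
edge used for the corresponding $\bx$. The walks involved are initial parts of
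$w,u,v,z$, with $u\in X$, $v\in Y$ and $z\in Z$, or consist of an edge $(w,u)$
followed by a triangle walk. The edges of such a walk start at points of
different kinds, so each is still present when it is needed. Steps along these
walks involve no tags, and so they do not affect marks. For $\op{sw}$ they also
create edges, and we check that these cannot witness the diamonds we used. The
formula $\f{succ}$ requires $i$-edges, and none are created. In (A5), the steps
that lead to $v$ create at most $(u,w)$ and $(v,u)$. Neither goes from $v$ to a
hub, and neither starts at a hub.

For completeness, use the same models. The steps that replace boxes create no
$i$-edge and no new edge between $w$ and $\T$. So they range only over walks
that the boxes ranged over. They also leave intact the edges needed by the
diamonds. These are the edges at tags, the $i$-edges from $u$ in (A2), and the
two edges between $w$ and $v$ in (A5), where $v\neq u$.
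\end{proof}

A global $\bb$ can mark points without visiting them. For sabotage, we must
first ensure that a single deletion is enough to mark a point.

\begin{theorem}\label{th:global}
The set $\{\bb\bx\}$ is hard for $\op{gbr}$, and $\{\bd\bx,\bb\bx\}$ is hard
for $\op{gsb}$.
\end{theorem}

\begin{proof}
Take $m$ and $\nm$ from the table in the previous proof, and let
$\f{near}(\chi)=\bx(g\to\chi)\wedge\f{two}(\chi)$. Consider the conjunction of
\begin{align}
& h\wedge\dia g\wedge\dia t\wedge\bx(g\to\f{succ}\wedge\f{tile})\wedge
  \f{near}(\nm), \tag{B1}\\
& \bb\Bigl(\bigl(\f{two}(\nm)\vee\dia(g\wedge m)\bigr)\wedge
  \bx\bigl(g\to\nm\vee\f{tri}(m)\bigr)\Bigr), \tag{B2}
\end{align}
and, for sabotage only,
\begin{equation}
\f{near}\bigl(\bx(t\to\dia\top)\bigr)\wedge
\bd\Bigl(\dia(g\wedge\dia t)\wedge\f{near}\bigl(\bx(t\to\bx\bot)\bigr)\Bigr).
\tag{B3}
\end{equation}

\noindent\emph{Soundness.}
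Suppose the formula holds at $w$. The points of $X\cup Y$ are unmarked. We
claim that each of them can be marked by one step acting on a pair from that
point to a tag. For bridge this is clear, since a tag exists. For sabotage,
(B3) says that all tags seen from $X\cup Y$ have successors, and that some
deletion leaves one of them, $t_0$, without successors. The deleted edge thus
starts at $t_0$, and all edges from $w$ and from sorted points survive it. So
the deletion leaves every tag seen from $X\cup Y$ without successors, and each
such tag equals $t_0$. This proves the claim.

Mark $v\in Y$. Then $\f{two}(\nm)$ fails, so by (B2) a point of $X$ is marked,
and $v\in X$. Next, mark $u\in X$. By (B2), all triangle walks from $u$ end at
a marked point of $X$, that is, at $u$. So $X$ is a mesh.

\smallskip\noindent\emph{Completeness.}
Add to $\T$ a tag $t_0$, and a hub $w$ that sees $t_0$ and all of $\T$. For
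sabotage, let $t_0$ and all points of $\T$ see $t_0$. Then (B1) holds, and
deleting the loop at $t_0$ witnesses (B3). A step that acts on a pair $(u,t_0)$
with $u$ in $\T$ marks $u$ and leaves the other edges as they were. After any
other step, no sorted point is marked. In both cases the body of (B2) holds.
\end{proof}

For local bridge, $\bb$ reaches every point from a point without successors.
Moreover, the mesh can be built from non-edges as well as from edges.

\begin{theorem}\label{th:bridge}
The sets $\{\bb\bx\}$, $\{\bb\bd,\bx\}$ and $\{\bx\bd,\bb\}$ are hard for
$\op{br}$.
\end{theorem}

\begin{proof}
Put $\f{all}(\chi)=\dia(h\wedge\bx\bot\wedge\bb(g\to\chi))$. We apply this only
to formulas $\chi$ whose truth at a sorted point depends only on the submodel
of sorted points. The edge added at the hub is then irrelevant. So
$\f{all}(\chi)$ holds at $w$ iff $w$ sees a hub without successors and $\chi$
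holds at every sorted point.

For $\{\bb\bx\}$, let $m=\bigvee_s(s\wedge\dia s)$ and
$\nm=\bigwedge_s(s\to\bx\neg s)$, and take
\[
\dia g\wedge\f{all}\bigl(\f{succ}\wedge\f{tile}\wedge\nm\wedge
\bb(g\to\nm\vee\f{tri}(m))\bigr).
\]
In a model of this formula no point satisfies $m$, so no sorted point has a
loop. After adding a loop at a sorted point $u$, the formula $m$ holds exactly
at $u$. Hence all triangle walks from $u$ end in $u$, and the sorted points
form a mesh. For completeness, add to $\T$ a hub $z$ without successors, and a
hub $w$ that sees $z$ and all sorted points. A step from a sorted $u$ to a
sorted $v\neq u$ leaves $\nm$ true at $v$. The step from $u$ to itself makes
$\f{tri}(m)$ true.

For the other two sets, let $\f{succ}'$ and $\f{tile}'$ be $\f{succ}$ and
$\f{tile}$ with $\bd,\bb$ in place of $\dia,\bx$. Put
\[
\alpha=\dia g\wedge\f{all}\Bigl(\f{tile}'\wedge
\bigwedge_{ijk}\bb_i\bb_j\bb_k\bb_i\bot\Bigr).
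\]
The formulas
\[
\alpha\wedge\f{all}(\f{succ}')\qquad\text{and}\qquad
\alpha\wedge\bb\neg g\wedge\bx(g\to\f{succ}')
\]
have shapes $\{\bb\bd,\bx\}$ and $\{\bx\bd,\bb\}$, respectively. Each implies
that $\f{succ}'$ holds at all sorted points, since $\bb\neg g$ says that the
current point sees all of them.

Pass to the complement of the relation, where bridge steps become local
sabotage steps. There, every sorted point satisfies $\f{succ}\wedge\f{tile}$.
Consider a triangle walk from $u$ to $u'$ that begins with an $i$-edge. Its
three edges are distinct, and by $\alpha$ no $i$-edge leaves $u'$ once they are
deleted. There was one before, and the only $i$-edge deleted starts at $u$. So
$u'=u$, and the sorted points form a mesh in the complement. For completeness,
complement the relation of $\T$ and add $z$ and $w$ as above. Both formulas
hold at $w$, because exactly one $i$-edge leaves each point of $\T$.
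\end{proof}

The remaining case is the most delicate. No $\bx$ may follow a swap, so we can
test only for the presence of edges. Also, each $\bb$ may undo an earlier swap,
and the formula must then be true for a reason that does not apply to the swaps
we care about. We solve this by recording a point with two swapped edges. If
one is restored, the other still leads to the point, where the restored edge
can be seen.

\begin{theorem}\label{th:gswap}
The set $\{\bx,\bb\}$ is hard for $\op{gsw}$.
\end{theorem}

\begin{proof}
We permit the following \emph{arrows} between kinds, grouped in seven classes,
where $s$ ranges over the sorts:
\[
\begin{array}{c|c|c|c|c|c}
\text{class} & 0 & i=1,2,3 & a & b & 4\\ \hline
\text{arrows} & h\Rightarrow s & s\Rightarrow s+d_i & s\Rightarrow a &
s\Rightarrow b & a\Rightarrow h,\ b\Rightarrow h
\end{array}
\]
The reverse of an arrow is never an arrow. For a class $c$ and a set $C$ of
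classes, put
\[
\f{back}_c(\chi)=\bigvee_{\kappa\Rightarrow\kappa'\text{ in }c}
\bigl(\kappa'\wedge\dia(\kappa\wedge\chi)\bigr),\qquad
\f{F}\chi=\bigvee_{n=0}^{6}\dia^n\chi,\qquad
\f{other}_C=\bigvee_{c\notin C}\f{F}\,\f{back}_c(\top).
\]
So $\f{back}_c$ follows a reversed edge of class $c$, and $\f{other}_C$ finds
a nearby reversed edge whose class is not in $C$. For $i=1,2,3$, let
\[
\chi_i=\f{other}_{\{a,b,i\}}\vee\f{F}\,\f{back}_a(\dia b)\vee
\f{F}\,\f{back}_b(\dia a)\vee\f{F}\,\f{back}_i(\dia a)\vee\f{back}_i(\top).
\]
Consider the $\bx$-free formulas
\begin{align}
& \bigwedge_{c\in\{a,b\}}\dia\dia\bigl(c\wedge
  \bb(\f{other}_{\{c\}}\vee\f{back}_c(\top))\bigr), \tag{C1}\\
& \bb\Bigl(\f{other}_{\{1,2,3\}}\vee
  \dia\bigvee_{i=1}^3\f{back}_i(\top)\Bigr), \tag{C2}\\
& \bb\Bigl(\f{other}_{\{0\}}\vee\f{F}\Bigl(\f{back}_0(\top)\wedge
  \bigwedge_{ijk}\dia_i\dia_j\dia_k\,\f{back}_0(\top)\Bigr)\Bigr), \tag{C3}\\
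& \bb\Bigl(\f{other}_{\{a\}}\vee\f{F}\,\f{back}_a\Bigl(
  \bb\Bigl(\dia b\vee\bigwedge_{i=1}^3\dia_i\bb\chi_i\Bigr)\Bigr)\Bigr).
  \tag{C4}
\end{align}
Let $\ell$ exceed their depths, and add the basic formula
\begin{equation}
h\wedge\dia g\wedge\bx(\f{succ}\wedge\f{tile}\wedge\dia a\wedge\dia b)\wedge
\bigwedge_{n=0}^{\ell}\bx^n\bigvee_\kappa\Bigl(\kappa\wedge
\bx\bigvee_{\kappa\Rightarrow\kappa'}\kappa'\Bigr). \tag{C5}
\end{equation}
The conjunction of (C1)--(C5) has shape $\{\bx,\bb\}$.

\smallskip\noindent\emph{Soundness.}
Suppose it holds at $\M,w$. We instantiate $\bb$ only with edges of $\M$ that
start in $\{w\}\cup X$. Then every point visited is within $\ell$ edges of $w$
in $\M$. By (C5), the only edges from such points that run against an arrow are
those we have swapped.

Let $a_0$ be the point of kind $a$ given by (C1). Swap an edge from some
$x\in X$ to a point $a'$ of kind $a$. Then $\f{other}_{\{a\}}$ fails, so
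$\f{back}_a(\top)$ holds at $a_0$, and $a'=a_0$. Hence $a_0$ is the only
successor of kind $a$ of each $x\in X$. We obtain $b_0$ in the same way.

Swap an $i$-edge $(x,v)$ with $x\in X$. By (C2), $w$ sees the point at which
the reversed edge starts, which is $v$. So $X$ is closed under $i$-edges.

Swap $(w,x)$ with $x\in X$. Among the points visited, only $x$ then satisfies
$\f{back}_0(\top)$. By (C3), for each order $ijk$ there is a triangle walk from
$x$ to $x$ in that order.

It remains to show that only one $i$-edge leaves each $x\in X$. In (C4), swap
$(x,a_0)$. As $\f{other}_{\{a\}}$ fails, the evaluation must follow the
reversed edge to $x$. Now swap $(x,b_0)$. Then $\dia a$ and $\dia b$ both fail
at $x$, so there is an $i$-edge $(x,y)$ with $\bb\chi_i$ true at $y$. Finally,
swap any $i$-edge $(x,v)$. The three reversed edges have classes $a$, $b$ and
$i$, and all of them lead to $x$. So the first four disjuncts of $\chi_i$ fail.
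The last one gives $y=v$. Thus $X$ is a mesh.

\smallskip\noindent\emph{Completeness.}
Add to $\T$ two hubs, one of which is $w$, and points $a_0,b_0$ of kinds $a,b$.
Both hubs see all of $\T$, all points of $\T$ see $a_0$ and $b_0$, and these
two see both hubs.

We will meet only models in which the reversed edges are among $(x,a_0)$,
$(x,b_0)$ and one further edge $e$, for some $x$ in $\T$. In such a model every
point reaches $a_0$ or $b_0$ in at most two steps. Indeed, a hub or a sorted
point retains a sorted successor other than $x$, and that successor retains an
edge to $a_0$ or $b_0$. One more step leads to a hub that is not an endpoint of
$e$. This hub reaches all sorted points in one step, $a_0$ and $b_0$ in two,
and the other hub in three. Hence $\f{F}$ ranges over the whole model.

It follows that $\f{other}_C$ is true after swapping an original edge whose
class is not in $C$. Formula (C5) is clear, and for (C1)--(C3) only the
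following swaps remain. A swap of class $a$ or $b$ makes $\f{back}_a(\top)$
true at $a_0$ or $\f{back}_b(\top)$ true at $b_0$, respectively. After swapping
an $i$-edge $(u,v)$, the hub $w$ still sees $v$. A swap of class $0$ leaves all
triangle walks intact.

For (C4), suppose that the first swap is $(x,a_0)$, and move to $x$. Every
second swap other than $(x,b_0)$ leaves $\dia b$ true. After $(x,b_0)$, move to
$y=x+d_i$. The following table lists the possible third swaps, each with a
disjunct of $\chi_i$ that is true afterwards.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Edge swapped & True disjunct\\ \hline
an original edge of a class other than $a,b,i$ & $\f{other}_{\{a,b,i\}}$\\
$(u,a_0)$ with $u\neq x$, or the reversed edge $(b_0,x)$ &
 $\f{F}\,\f{back}_a(\dia b)$\\
$(u,b_0)$ with $u\neq x$, or the reversed edge $(a_0,x)$ &
 $\f{F}\,\f{back}_b(\dia a)$\\
an $i$-edge $(u,v)$ with $u\neq x$ & $\f{F}\,\f{back}_i(\dia a)$\\
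the $i$-edge $(x,y)$ & $\f{back}_i(\top)$\\ \hline
\end{tabular}
\end{center}
So (C4) holds at $w$.
\end{proof}

\section{Comparing the Six Logics}
\label{sec:compare}

We can now put the two columns of Table~\ref{tab:main} together.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorems~\ref{th:guard}--\ref{th:escape}, (iv) implies (iii). As noted in
Section~\ref{sec:basic}, (iii) implies (i), and hence also (ii). By
Theorems~\ref{th:bind}--\ref{th:gswap}, every set in the right column is hard,
so each of (i) and (ii) implies (v).

Assume (v). For $\op{sb}$, $\op{sw}$ and $\op{gbr}$, it says that $F$ allows no
member of the set in the middle column. For $\op{gsb}$, it says that $F$ does
not allow $\bx\bd\bx$, and does not allow at least one of $\bd\bx$ and
$\bb\bx$. For $\op{gsw}$ the same holds with $\bx$ and $\bb$ in place of these
two. For $\op{br}$, either one of $\bb$ and $\bx$ is not allowed, or both are,
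and then none of $\bb\bx$, $\bb\bd$ and $\bx\bd$ is allowed. In each case (iv)
follows.
\end{proof}

The fragments in any one row of the middle column are pairwise incomparable.
This is witnessed by $\bb\bx p$ and $\bd\bx p$ for $\op{gsb}$, by $\bb p$ and
$\bx p$ for $\op{gsw}$, and by $\bx\bd p$, $\bb\bd p$ and $\bx\bb p$ for
$\op{br}$. So the ten fragments are exactly the maximal decidable alternation
fragments. Forbidding a single modality already shows how differently the
operators behave.

\begin{corollary}
Among the six logics, satisfiability is decidable
\begin{itemize}
\item[-] for the $\bd$-free fragment exactly when $\bd=\op{gsb}$;
\item[-] for the $\bb$-free fragment exactly when $\bd=\op{br}$;
\item[-] for the $\bx$-free fragment exactly when
$\bd\notin\{\op{sb},\op{sw}\}$.
\end{itemize}
\end{corollary}

For two of the operators, the classification extends to patterns that count the
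dynamic modalities.

\begin{corollary}
For $\op{gsb}$ and $\op{gbr}$, Theorem~\ref{th:main} holds for every fragment
$\ML(\bd)\setminus P$ in which no member of $P$ has two adjacent letters $\bx$.
\end{corollary}

\begin{proof}
The formulas used for these operators in Theorems~\ref{th:bind}
and~\ref{th:global} have at most one dynamic modality on each branch. So only
runs of $\bx$ are merged when their shape is computed, and they belong to
$\ML(\bd)\setminus P$ whenever it allows the corresponding hard set. The rest
of the proof did not use any assumption on $P$.
\end{proof}

The fragments of local sabotage and local swap found in~\cite{AFHM16} allow
$\bb$ but forbid $\bb\bb$, so they are not alternation fragments.
Theorem~\ref{th:bind} shows that this restriction is needed: both become
undecidable if $\bb\bb$ is removed from their lists of forbidden patterns.

\section{Final Remarks}
\label{sec:final}

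We have determined which alternation fragments of the six relation-changing
logics are decidable over the class of all models. Patterns of length at most
three settle every case, and decidability always coincides with the finite
model property. The pattern $\bx\bd\bx$, the counterpart of the hybrid
$\bx{\downarrow}\bx$, causes undecidability for five of the operators. The
rest of the boundary depends on whether an update deletes, adds or reverses an
edge, and on whether it moves the evaluation point.

Three questions remain open here. First, we have not determined the complexity
of the ten maximal fragments. Second, the depth of the formulas in
Section~\ref{sec:undec} does not depend on the domino system, so one can ask
for the exact numbers of nested operators at which undecidability begins. This
would extend the classification to arbitrary patterns. Third, we have
considered one dynamic operator at a time. For languages that combine several
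of them our lower bounds still apply, but new undecidable combinations may
appear.

\end{document}
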